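# THE RADIUS OF LOCAL OPTIMALITY IN THE CONTROL OF PERIODIC NAVIER-STOKES FLOWS AT SMALL VISCOSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far second-order conditions guarantee optimality as the viscosity $\nu$ tends to zero. The problem is velocity tracking for strong solutions on the torus of dimension $d=2,3$, with unconstrained distributed controls. The reference pairs are stationary points that converge smoothly as $\nu\to0$. Up to borderline cases, a scalar Riccati equation separates three regimes. If it is solvable with the largest strain at each time, the reference is globally optimal for small $\nu$. If not, the $L^2$-radius of optimality is $O(\nu^{(d-1)/4})$. Assume in addition that the usual second-order condition holds uniformly in $\nu$. Then the radius is of exact order $\nu^{(d+2)/4}$ if the Riccati solution blows up along some particle trajectory. It is at least of order $\nu^{d/4}$ if no such blow-up occurs, and an example attains this order. We also show that optimality in a ball independent of $\nu$ implies asymptotic global optimality.

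**Key words.** Optimal control, Navier-Stokes equations, second-order optimality conditions, vanishing viscosity, Riccati equation, global optimality

**AMS subject classifications.** Primary 49K20, Secondary 35Q30, 76D55

## 1. Introduction.

A second-order sufficient condition shows that a stationary point is optimal in some neighborhood. Tröltzsch and Wachsmuth [18] established such conditions for the Navier-Stokes equations and asked in which norm the neighborhood can be taken. They found that $L^2$ is possible, because the Lagrange function is exactly quadratic. The theory has since been extended to three dimensions [7], to measure-valued controls [8], and to bang-bang controls [12]. See [9] for a survey and [13] for quantitative conditions in the elliptic case.

These results concern a fixed viscosity. Flow control is mostly of interest at high Reynolds numbers, and there the size of the neighborhood decides what a second-order test is worth. We ask how this size depends on $\nu$, and which condition gives a neighborhood that does not shrink. The question is the counterpart, for optimality, of the threshold problem in hydrodynamic stability [3].

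We work on the torus, without control constraints, and with strong solutions as states. We consider stationary points that converge smoothly as $\nu\to0$. Let $\rho_\nu$ be the radius of the largest $L^2$-ball of controls in which such a point is optimal, and let (SSC) denote coercivity of the second variation, uniformly in $\nu$. The answer depends on the equation
$$-\varphi'=\frac{\varphi^2}{\gamma}-1-2\min_{|\tau|=1}\tau\cdot(D\bar\lambda+\varphi D\bar y)\tau ,$$
solved backward in time. Here $\gamma$ is the control cost, and $D\bar y$, $D\bar\lambda$ are the strains of the limiting state and adjoint state. The right-hand side can be evaluated along one particle trajectory, or it can be maximized over the domain at each time. Section 2.2 gives the precise conditions. For small $\nu$ we prove the following.

| Hypotheses | Radius | Theorems |
|---|---|---|
| The maximized equation is solvable on $[0,T]$ | $\rho_\nu=\infty$ | 3.4 |
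| (SSC); solvable along every trajectory, but the maximized equation blows up in $(0,T)$ | $c\nu^{d/4}\le\rho_\nu\le C\nu^{(d-1)/4}$ | 3.5, 4.5 |
| (SSC); blow-up in $(0,T)$ along some trajectory | $c\nu^{(d+2)/4}\le\rho_\nu\le C\nu^{(d+2)/4}$ | 3.1, 4.5 |

All three regimes occur for shear flows with data independent of $\nu$, and the order $\nu^{d/4}$ is attained (Theorem 5.2). Thus (SSC) may hold with a fixed constant while the radius for a plane flow is only of order $\nu$. The Riccati test, in contrast, leaves no gap. The maximized equation has no blow-up in $(0,T)$ if and only if the stationary points are asymptotically globally optimal, and local optimality in a fixed ball already implies this (Theorem 4.6).

The main step is to prove that the Riccati conditions are necessary. We perturb the flow by a thin jet that slides along a material surface. Pressure turns the jet at no cost, so only changes of its speed have to be paid for. A fast jet can always be at the place, and point in the direction, in which the adjoint strain lowers the objective most. The second variation does not see this, since the jet is a nonlinear structure however small its energy is.

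Several ingredients have predecessors. Global optimality tests based on the adjoint state appear in [1, 16]. Convex duality for the Euler equations is due to Brenier [5], and time-dependent energy weights were used by Vorotnikov [19]. Armegioiu [2] showed that weighted relative energy inequalities characterize the closure of the velocities attained by admissible weak Euler solutions. That result is the closest in spirit to Theorem 4.6, but it involves neither controls nor viscous length scales. Shnirelman [17] proposed that forces small in $L^2$ can rearrange an ideal flow subject only to conservation of energy and momentum. Our jet is related to the multiphase flows of [4] and to the intermittent jets described in [6]. In three dimensions we remove it by enhanced dissipation, cf. [10]. Conditions along trajectories are familiar from linear stability theory [15]. To our knowledge, the necessity of the Riccati conditions and the scaling laws for $\rho_\nu$ are new.

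We do not determine the exact exponent for every problem in the middle regime, nor the radius when blow-up occurs exactly at $t=0$. Active control constraints and boundary layers are not treated, see Remark 4.7.

## 2. The optimal control problem.

### 2.1. Stationary points and their radius of optimality.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$, and let $Q=(0,T)\times\Omega$. We write $|\cdot|_2$ and $\|\cdot\|$ for the norms of $L^2(\Omega)$ and $L^2(Q)$, and $Dv$ for the symmetric part of $\nabla v$. Let $H$ be the space of solenoidal $L^2$-fields with mean zero and $\mathbb P$ the orthogonal projection onto $H$. Put $A=-\Delta$ and $B(y)=\mathbb P(y\cdot\nabla)y$.

Given $\gamma>0$, $y_0,y_T\in H$ and $y_Q\in L^2(0,T;H)$, we minimize
$$J(y,u)=\frac12|y(T)-y_T|_2^2+\frac12\|y-y_Q\|^2+\frac\gamma2\|u\|^2$$
subject to
$$y_t+\nu Ay+B(y)=\mathbb Pu,\qquad y(0)=y_0. \tag{2.1}$$
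A pair $v=(y,u)$ is *admissible* if $u\in L^2(Q)^d$, $y\in L^2(0,T;H^2)\cap H^1(0,T;H)$, and (2.1) holds. The first-order conditions are
$$-\lambda_t+\nu A\lambda+B'(y)^*\lambda=y-y_Q,\qquad \lambda(T)=y(T)-y_T,\qquad \gamma u+\lambda=0. \tag{2.2}$$
The following assumption is in force throughout.

**(A)** *For each $\nu\in(0,1]$, a smooth solution $(\bar y_\nu,\bar u_\nu,\bar\lambda_\nu)$ of (2.1), (2.2) is given, where the data may depend on $\nu$. As $\nu\to0$, $\bar y_\nu\to\bar y$ and $\bar\lambda_\nu\to\bar\lambda$ uniformly on $\bar Q$, together with all derivatives.*

Every smooth $H$-valued field $\bar y$ generates such a family: take $\bar y_\nu=\bar y$ and read off the control and the data from (2.1), (2.2). Section 5 contains families with fixed data. We set $\bar v_\nu=(\bar y_\nu,\bar u_\nu)$. Constants $c,C>0$ may depend on the family but not on $\nu$. Define
$$\mathcal Q_\nu(z,h)=\frac12|z(T)|_2^2+\int_Q\Big(\frac12|z|^2+z\cdot D\bar\lambda_\nu\,z+\frac\gamma2|h|^2\Big). \tag{2.3}$$
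This is half the second derivative of the Lagrange function. The next lemma is the exact expansion used in [18].

**Lemma 2.1.** *Let $v=(y,u)$ be admissible, $z=y-\bar y_\nu$ and $h=u-\bar u_\nu$. Then*
$$z_t+\nu Az+B'(\bar y_\nu)z+B(z)=\mathbb Ph,\qquad z(0)=0, \tag{2.4}$$
*and $J(v)-J(\bar v_\nu)=\mathcal Q_\nu(z,h)$. Moreover,*
$$\sup_t|z(t)|_2^2+\nu\|\nabla z\|^2\le C\|h\|^2. \tag{2.5}$$
*The estimate also holds if $B(z)$ is omitted from (2.4).*

*Proof.* Test the adjoint equation with $z$. The terms of $J(v)-J(\bar v_\nu)$ that are linear in $(z,h)$ then add up to $-\int_0^T(B(z),\bar\lambda_\nu)\,dt=\int_Qz\cdot D\bar\lambda_\nu z$. For (2.5), test (2.4) with $z$ and apply Gronwall's lemma, using the bound on $\nabla\bar y_\nu$. ∎

**Definition 2.2** (Radius of optimality). *We denote by $\rho_\nu\in[0,\infty]$ the supremum of all $r\ge0$ such that $J(v)\ge J(\bar v_\nu)$ for every admissible pair with $\|u-\bar u_\nu\|\le r$.*

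The uniform version of the usual second-order condition reads as follows.

**(SSC)** *There is $\delta>0$ such that, for all small $\nu$, $\mathcal Q_\nu(z,h)\ge\delta\|h\|^2$ whenever $h\in L^2(Q)^d$, $z_t+\nu Az+B'(\bar y_\nu)z=\mathbb Ph$ and $z(0)=0$.*

### 2.2. The Riccati conditions.

Let $X_t$ be the flow of $\bar y$. For $\xi\in\Omega$ and $\varphi\in\mathbb R$ put
$$f(t,\xi,\varphi)=\frac{\varphi^2}\gamma-1-2\min_{|\tau|=1}\tau\cdot(D\bar\lambda+\varphi D\bar y)(t,X_t(\xi))\,\tau . \tag{2.6}$$
This function is convex and locally Lipschitz in $\varphi$. Since the strains are trace-free, $f\ge\varphi^2/\gamma-1$. For a nonempty compact set $K$ let $f_K=\max_{\xi\in K}f(\cdot,\xi,\cdot)$.

**Definition 2.3** (Conjugate time). *A supersolution for $K$ on $[t_0,T]$ is a continuous, piecewise $C^1$ function $\varphi$ with*
$$-\varphi'\ge f_K(t,\varphi)+\eta\quad\text{for some }\eta>0,$$
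*such that $\varphi(T)>-1$ if $d=2$, and $\varphi>0$ on $[t_0,T]$ if $d=3$. We say that $K$ has a conjugate time if, for some $t_0\in(0,T)$, there is no supersolution for $K$ on $[t_0,T]$.*

**(R)** *There is a supersolution for $K=\Omega$ on $[0,T]$.*

**(R$_{\rm loc}$)** *For every $\xi\in\Omega$ there is a supersolution for $K=\{\xi\}$ on $[0,T]$.*

Clearly (R) implies (R$_{\rm loc}$). For $d=2$, comparison and continuous dependence show that a supersolution exists on $[t_0,T]$ exactly if the solution of $-\varphi'=f_K(t,\varphi)$, $\varphi(T)=-1$, exists there. The function $\varphi$ will be a multiplier for the energy balance of $z$. It must be positive for $d=3$ because energy can then be dissipated at negligible cost.

## 3. Sufficient optimality conditions.

In this section $(z,h)$ solves (2.4). Since $\mathcal Q_\nu(z,h)=\mathcal Q_\nu(z,\mathbb Ph)+\frac\gamma2\|h-\mathbb Ph\|^2$, we may assume $h=\mathbb Ph$.

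### 3.1. The range of the second variation.

**Theorem 3.1.** *Assume (A) and (SSC). There is $c>0$ such that, for small $\nu$,*
$$J(v)\ge J(\bar v_\nu)+c\|u-\bar u_\nu\|^2 \tag{3.1}$$
*holds for all admissible pairs with $\|u-\bar u_\nu\|\le c\nu^{(d+2)/4}$.*

*Proof.* Put
$$N(t)^2=\sup_{(0,t)}\big(|z|_2^2+\nu|\nabla z|_2^2\big)+\int_0^t\big(\nu|\nabla z|_2^2+\nu^2|Az|_2^2\big).$$
The function $z$ solves the linearized equation with right-hand side $h'=h-B(z)$. We test it with $z+\nu Az$. An integration by parts gives $|(B'(\bar y_\nu)z,Az)|\le C|\nabla z|_2^2$, and hence $N(t)\le C\|h'\|_{L^2(0,t;H)}$.

Agmon's inequality bounds $|z|_\infty^2$ by $C|z|_2|Az|_2$ for $d=2$ and by $C|\nabla z|_2|Az|_2$ for $d=3$. Thus $\int_0^t|z|_\infty^2\le C\nu^{-d/2}N(t)^2$, and
$$\|B(z)\|_{L^2(0,t;H)}\le C\nu^{-(d+2)/4}N(t)^2 .$$
The function $N$ is continuous and $N(0)=0$. For small $c$ it follows that $N(T)\le C\|h\|$, so $\|B(z)\|\le Cc\|h\|$. By (SSC),
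$$\mathcal Q_\nu(z,h)\ge\delta\|h'\|^2+\tfrac\gamma2\big(\|h\|^2-\|h'\|^2\big)\ge\tfrac\delta2\|h\|^2$$
if $c$ is small enough. ∎

### 3.2. Weighted energy estimates.

In two dimensions we move the viscous term to the right-hand side. Let $\nu_*=0$ for $d=2$ and $\nu_*=\nu$ for $d=3$, and put
$$k=h-(\nu-\nu_*)Az,\qquad \mathcal D=(\nu-\nu_*)\|Az\| .$$

**Lemma 3.2.** *We have $\|h\|\le\|k\|+\mathcal D$ and $\|k\|^2+\mathcal D^2\le(1+C\sqrt\nu)\|h\|^2$. In particular,*
$$\mathcal Q_\nu(z,h)\ge\mathcal Q_\nu(z,k)+\tfrac\gamma2\mathcal D^2-C\sqrt\nu\,\|h\|^2 . \tag{3.2}$$

*Proof.* Only $d=2$ needs an argument. Here $k=z_t+B'(\bar y_\nu)z+B(z)$, and the enstrophy balance gives
$$\int_0^T(k,Az)\,dt=\frac12|\nabla z(T)|_2^2+\int_Q(z\cdot\nabla\operatorname{curl}\bar y_\nu)\operatorname{curl}z\ \ge-C\|z\|\,\|\nabla z\| .$$
Expand $\|h\|^2=\|k+\nu Az\|^2$ and use (2.5). ∎

Let $p(z)=2(-\Delta)^{-1}\operatorname{div}(z\cdot\nabla\bar y)$ be the pressure of the linearized equation. For a weight $\phi(t,x)$ put $\dot\phi=\phi_t+\bar y\cdot\nabla\phi$ and
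$$\mathcal G(z,k)=\frac12\int_\Omega(1+\phi(T))|z(T)|^2+\int_Q\Big(\frac{1-\dot\phi}2|z|^2+z\cdot(D\bar\lambda+\phi D\bar y)z-\phi\,k\cdot z+\frac\gamma2|k|^2\Big).$$

**Lemma 3.3.** *Assume (R$_{\rm loc}$). There is a weight $\phi$, independent of $x$ if (R) holds, such that $\mathcal G(z,k)\ge c\|k\|^2$ for arbitrary $(z,k)$. For solutions of (2.4),*
$$\mathcal Q_\nu(z,k)\ge\mathcal G(z,k)-\int_Qp(z)\,z\cdot\nabla\phi-\big(C\|\nabla\phi\|_\infty\nu^{-d/4}\|h\|+o(1)\big)\|h\|^2, \tag{3.3}$$
*where $o(1)\to0$ as $\nu\to0$, uniformly in $(z,h)$.*

*Proof.* A supersolution for $\{\xi\}$ is also one for a neighborhood of $\xi$. Choose finitely many supersolutions $\varphi_j$ whose neighborhoods cover $\Omega$, and a subordinate smooth partition of unity $\chi_j$. Set
$$\phi(t,X_t(\xi))=\sum_j\chi_j(\xi)\varphi_j(t).$$
Under (R), one term suffices. Convexity of $f$ gives $-\dot\phi\ge f(t,\xi,\phi)+\eta$ with some $\eta>0$. The integrand of $\mathcal G$ on $Q$ is therefore at least $\frac\gamma2|k-\phi z/\gamma|^2+\frac\eta2|z|^2$. Since $1+\phi(T)>0$, the first claim follows.

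Next, $z$ satisfies
$$z_t-\nu_*\Delta z+\bar y_\nu\cdot\nabla z+z\cdot\nabla\bar y_\nu+z\cdot\nabla z+\nabla(p_1+p_2)=k,$$
where $-\Delta p_1=2\operatorname{div}(z\cdot\nabla\bar y_\nu)$ and $-\Delta p_2=\operatorname{div}\operatorname{div}(z\otimes z)$. Multiply by $\phi z$, integrate, and add the resulting identity to $\mathcal Q_\nu(z,k)$. Replacing $\bar y_\nu,\bar\lambda_\nu$ by their limits causes an error $o(1)\|h\|^2$. Up to this error,
$$\mathcal Q_\nu(z,k)=\mathcal G(z,k)-\int_Q\Big(p(z)+p_2+\frac{|z|^2}2\Big)z\cdot\nabla\phi+\nu_*\int_Q\Big(\phi|\nabla z|^2-\frac{\Delta\phi}2|z|^2\Big). \tag{3.4}$$
We have $\nu_*\phi\ge0$. The Calderón-Zygmund and Gagliardo-Nirenberg inequalities and (2.5) give
$$\int_Q(|p_2|+|z|^2)|z|\le C\int_0^T|z|_2^{3-d/2}|\nabla z|_2^{d/2}\,dt\le C\nu^{-d/4}\|h\|^3 .$$
This proves (3.3). ∎

### 3.3. Optimality on larger sets.

**Theorem 3.4.** *Assume (A) and (R). For small $\nu$, inequality (3.1) holds for all admissible pairs. In particular, $\bar v_\nu$ is the unique global minimizer.*

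*Proof.* Here $\nabla\phi=0$. Lemmas 3.2 and 3.3 give $\mathcal Q_\nu(z,h)\ge c(\|k\|^2+\mathcal D^2)-o(1)\|h\|^2$, and $\|k\|^2+\mathcal D^2\ge\frac12\|h\|^2$. ∎

**Theorem 3.5.** *Assume (A), (SSC) and (R$_{\rm loc}$). There is $c>0$ such that, for small $\nu$, inequality (3.1) holds for all admissible pairs with $\|u-\bar u_\nu\|\le c\nu^{d/4}$.*

*Proof.* Let $\mathcal Q_0$ be the form (2.3) with $\bar\lambda$ in place of $\bar\lambda_\nu$. Consider first the linearized Euler equation
$$\hat z_t+B'(\bar y)\hat z=\hat k,\qquad \hat z(0)=0. \tag{3.5}$$
For smooth $\hat k$ its solution is smooth. By the energy estimate, it is the limit in $C([0,T];H)$ of the solutions of the linearized viscous equations. Hence (SSC) and the calculation leading to (3.4) give
$$\mathcal G(\hat z,\hat k)-\int_Qp(\hat z)\,\hat z\cdot\nabla\phi=\mathcal Q_0(\hat z,\hat k)\ge\delta\|\hat k\|^2 . \tag{3.6}$$
By density, (3.6) holds for all $\hat k\in L^2(0,T;H)$. Weak solutions of (3.5) in $L^\infty(0,T;H)$ are unique, by duality with smooth solutions of the adjoint equation.

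Suppose that the theorem is false. Then there are $\nu_j\to0$ and solutions $(z_j,h_j)$ of (2.4) such that $r_j=\|h_j\|>0$,
$$r_j\nu_j^{-d/4}\to0,\qquad \limsup_j r_j^{-2}\mathcal Q_{\nu_j}(z_j,h_j)\le0 .$$
Put $(\hat z_j,\hat k_j)=(z_j,k_j)/r_j$. The functions $\hat z_j$ are bounded in $L^\infty(0,T;H)\cap H^1(0,T;H^{-3})$, and the $\hat k_j$ are bounded in $L^2(Q)$. Along a subsequence, both converge weakly in $L^2(Q)$, and $\hat z_j\to\hat z$ in $C([0,T];H^{-1})$. The limit $(\hat z,\hat k)$ solves (3.5), because $r_j\hat z_j\otimes\hat z_j\to0$ in $L^1(Q)$. Moreover, $\hat z_j(T)\rightharpoonup\hat z(T)$ in $H$ and $p(\hat z_j)\to p(\hat z)$ in $L^2(Q)$.

Since $\mathcal G$ is a continuous quadratic form, (3.3) and (3.6) yield
$$\begin{aligned}\mathcal Q_{\nu_j}(\hat z_j,\hat k_j)&\ge\mathcal Q_0(\hat z,\hat k)+\mathcal G(\hat z_j-\hat z,\hat k_j-\hat k)-o(1)\\&\ge\delta\|\hat k\|^2+c\|\hat k_j-\hat k\|^2-o(1)\ \ge\ c'\|\hat k_j\|^2-o(1).\end{aligned}$$
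Lemma 3.2 now gives $\liminf r_j^{-2}\mathcal Q_{\nu_j}(z_j,h_j)>0$, a contradiction. ∎

## 4. Necessary optimality conditions.

The construction will be applied both on $\Omega$ and, after rescaling, on $\mathbb R^d$. Let $\Omega'$ be either of these spaces. A *background* on $[0,T]\times\Omega'$ consists of a smooth solenoidal field $Y$ with bounded gradient and a smooth field $S$ of symmetric trace-free matrices. Convergence of backgrounds means locally uniform convergence of all derivatives.

We now write $X_t$ for the flow of $Y$. The function $f$, conjugate times and the form $\mathcal Q$ are defined as before, with $(Y,S)$ in place of $(\bar y,D\bar\lambda)$. We look for compactly supported solutions of
$$z_t-\nu\Delta z+Y\cdot\nabla z+z\cdot\nabla Y+z\cdot\nabla z+\nabla p=h,\qquad \operatorname{div}z=0,\qquad z(0)=0 \tag{4.1}$$
with $\mathcal Q(z,h)<0$.

### 4.1. Paths of negative index.

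A *path* consists of a time $t_1\in(0,T]$, a smooth unit-speed curve $\Gamma:\mathbb R\to\Omega'$, and a smooth function $\sigma$ on $[0,t_1]$. We require $\sigma(0)=\sigma'(0)=0$ and $\sigma'>0$ on $(0,t_1]$. We also require $t_1=T$ if $d=2$, and $t_1<T$ if $d=3$.

The point $x(t)=X_t(\Gamma(\sigma(t)))$ slides along a material curve. Its velocity relative to the fluid is
$$b=x'-Y(t,x)=\sigma'\,\nabla X_t(\Gamma(\sigma))\,\Gamma'(\sigma)=a\tau,\qquad a\ge0,\quad|\tau|=1 .$$
With $\alpha=\tau\cdot DY\tau$ and $\beta=\tau\cdot S\tau$ evaluated at $(t,x(t))$, the *index* of the path is
$$I=\int_0^{t_1}\Big[\Big(\frac12+\beta\Big)a^2+\frac\gamma2(a'+\alpha a)^2\Big]dt+\begin{cases}\frac12a(T)^2,&d=2,\\0,&d=3.\end{cases} \tag{4.2}$$

**Lemma 4.1.** *If a compact set $K\subset\Omega'$ has a conjugate time, then there is a path with $I<0$.*

*Proof.* Let $t_0>0$ be as in Definition 2.3, and let $\eta\in(0,1)$. We solve
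$$-\varphi'=f_K(t,\varphi)+\eta+q(\varphi)$$
backward from $T$. For $d=2$ take $q=0$ and $\varphi(T)=-1+\eta$. For $d=3$ take $\varphi(T)=\eta$ and a Lipschitz function $q\ge0$ with $q(\eta)=1$ and $q=0$ on $[2\eta,\infty)$.

Since $f_K\ge-1$, we have $\varphi\ge-1-T$, and $\varphi\ge\eta$ if $d=3$. If $\varphi$ existed on $[t_0,T]$, it would be a supersolution. It therefore tends to $+\infty$ at a time not smaller than $t_0$.

Given $M>2$, let $t_2>t_0$ be the largest time with $\varphi(t_2)=M$. For $d=2$ put $t_1=T$. For $d=3$ let $t_1<T$ be the first time after $t_2$ with $\varphi(t_1)=2\eta$. On $[t_2,t_1]$ we have $q(\varphi)=0$ and $\varphi\le M$.

We first allow the position and the direction to jump. Let $(\xi(t),e(t))\in K\times\mathbb S^{d-1}$ be piecewise constant on $[0,t_1]$. Evaluate $\alpha$ and $\beta$ at $X_t(\xi)$ in the direction of $\nabla X_t(\xi)e$. By uniform continuity, $(\xi,e)$ can be chosen so that
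$$\varphi^2/\gamma-1-2(\beta+\varphi\alpha)\ge f_K(t,\varphi)-\eta\quad\text{on }[t_2,t_1].$$
Put $a=t/t_2$ on $[0,t_2]$, and solve $a'+\alpha a=\varphi a/\gamma$ on $[t_2,t_1]$. Then $0<a\le C_M$ for $t>0$. On $[t_2,t_1]$ the integrand of (4.2) equals
$$\Big(\frac{\varphi a^2}2\Big)'+\frac{a^2}2\Big(1+2(\beta+\varphi\alpha)-\varphi'-\frac{\varphi^2}\gamma\Big)\le\Big(\frac{\varphi a^2}2\Big)'+\eta a^2 .$$
The interval $[0,t_2]$ contributes at most a constant $C$ independent of $M$ and $\eta$, because $t_2>t_0$. Altogether, $I\le C-M/2+C_M\eta$. This is negative if we choose first $M$ large and then $\eta$ small.

It remains to approximate by a path. The expression (4.2) is continuous under convergence of $a$ in $H^1$ and bounded convergence in measure of $\alpha$ and $\beta$. We may thus take $a$ smooth, with $a(0)=0$ and $a>0$ afterwards. For fixed $\alpha,\beta$, replacing $a$ by $Va$ does not change the sign of $I$. Consider the control system
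$$\Xi'=Va(t)\,\frac{E(t)}{|\nabla X_t(\Xi)E(t)|},\qquad \Xi(0)=\xi(0),\qquad E(t)\in\mathbb S^{d-1}.$$
After each jump of $(\xi,e)$, steer $\Xi$ along a segment to the new value of $\xi$. This takes time $O(1/V)$. Until the next jump, let $\Xi$ move back and forth on a short segment through $\xi$, using $E=\pm e$. The coefficients $\alpha,\beta$ are even in the direction. For large $V$ and short segments, those of $(\Xi,E)$ are therefore close in measure to those of $(\xi,e)$.

Now fix $V$, and approximate $E$ in $L^1$ by smooth controls that are constant near $t=0$. The corresponding curves $\Xi$ converge uniformly. Let $\sigma$ be the arclength of such a curve and write $\Xi=\Gamma(\sigma)$. Then $\Gamma$ is smooth, since it is straight near $0$, and we extend it to $\mathbb R$. This gives a path with speed $Va$ and negative index. ∎

### 4.2. Flows in a thin material layer.

Fix a path, and put $\sigma(t)=\sigma(t_1)$ for $t>t_1$. We use coordinates $(s,n,m)$. For $d=2$, the coordinate $m$, the variables $\mu,\vartheta$ below, and all terms involving them are omitted.

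Let $(\Gamma',E_2,E_3)$ be a smooth positively oriented orthonormal frame along $\Gamma$. Consider $\Gamma(s)+nE_2(s)+mE_3(s)$ for small $n,m$, and replace $n$ by the integral of the Jacobian from $0$ to $n$. We obtain a map $\Psi(s,n,m)$ with Jacobian one. There is $\ell_0>0$ such that $\Psi$ is an embedding on each cube of half-side $\ell_0$ centered at a point $(\sigma(t),0,0)$. The same is then true of
$$\Phi(t,\cdot)=X_t\circ\Psi .$$
At time $t$ we work only in the corresponding cube, so self-intersections of $\Gamma$ do no harm. We write $\nabla n$ and $\nabla m$ for the gradients of the coordinate functions with respect to $x$.

A *profile* is a function $F(t,s,\zeta,\mu,\vartheta)$ with the following properties:

* It is continuous and piecewise smooth in $t$, smooth in the other variables, and $2\pi$-periodic in $\vartheta$.
* It vanishes for $t=0$, and outside a compact subset of $\{(t,s,\mu):|s-\sigma(t)|<\ell_0\}$.
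* The derivative $U=F_\zeta$ vanishes for large $|\zeta|$.

A *pressure profile* $\pi(t,s,\zeta,\mu)$ has the same properties, except that it is independent of $\vartheta$, may jump in $t$, and need not vanish at $t=0$. Define
$$R=\big(U_t+UU_s-F_sU_\zeta-|\nabla m|^2U_{\vartheta\vartheta}\big)\Phi_s+2U\Phi_{st}+U^2\Phi_{ss}, \tag{4.3}$$
$$\mathcal E(F,\pi)=\frac12\int U^2|\Phi_s|^2\Big|_{t=T}+\int_0^T\!\!\int\Big[U^2\Big(\frac{|\Phi_s|^2}2+\Phi_s\cdot S\Phi_s\Big)+\frac\gamma2|R+\pi_\zeta\nabla n|^2\Big].$$
All geometric coefficients are evaluated at $(t,s,0,0)$. The inner integrals are taken over $(s,\zeta,\mu)$ and averaged over $\vartheta$.

**Lemma 4.2.** *Let $\nu,\varepsilon,w>0$ vary so that $w+\varepsilon/w+\sqrt\nu/\varepsilon\to0$, and let $(Y',S')\to(Y,S)$. Then (4.1), with the background $(Y',S')$, has solutions satisfying*
$$\|h\|^2\le C\varepsilon w^{d-2},\qquad \frac{\mathcal Q(z,h)}{\varepsilon w^{d-2}}\to\mathcal E(F,\pi).$$
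*They are continuous and piecewise smooth in $t$, smooth in $x$, and have mean zero.*

*Proof.* Form $\Phi$ with the flow of $Y'$. It converges, with all derivatives, to the map formed with $Y$. Let $\chi\in C_c^\infty(\mathbb R)$ equal one near $0$, and put
$$\psi=\varepsilon\chi\Big(\frac nw\Big)F\Big(t,s,\frac n\varepsilon,\frac mw,\frac m{\sqrt\nu}\Big),\qquad p=\varepsilon\chi\Big(\frac nw\Big)\pi\Big(t,s,\frac n\varepsilon,\frac mw\Big),$$
$$z=\theta^1\Phi_s+\theta^2\Phi_n,\qquad(\theta^1,\theta^2)=(\psi_n,-\psi_s).$$
Since $\Phi$ preserves volume, $z$ is solenoidal. An integration by parts shows that its mean is zero. We define $h$ by (4.1).

In the coordinates $(s,n,m)$, a particle of the flow $Y'+z$ moves with velocity $(\theta^1,\theta^2,0)$. Compute its acceleration and subtract $\Phi_{tt}=Y'_t+Y'\cdot\nabla Y'$. With indices $1,2$ standing for $s,n$, this gives
$$z_t+Y'\cdot\nabla z+z\cdot\nabla Y'+z\cdot\nabla z=(\theta^i_t+\theta^j\partial_j\theta^i)\Phi_i+2\theta^i\Phi_{it}+\theta^i\theta^j\Phi_{ij}. \tag{4.4}$$
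There is no derivative of $\theta$ with respect to $m$ in this formula.

Choose $C_0$ such that $F_\zeta=\pi_\zeta=0$ for $|\zeta|\ge C_0$. In the region $|n|>C_0\varepsilon$ we have $\theta^1=O(\varepsilon/w)$ and $\theta^2=O(\varepsilon)$. There, a derivative in $n$ costs a factor $1/w$, and a derivative in $m$ costs at most $C/\sqrt\nu$. Hence $z$, (4.4), $\nu\Delta z$ and $\nabla p$ are all $O(\varepsilon/w)$. Their support has volume $O(w^{d-1})$. This region therefore contributes $O(\varepsilon^2w^{d-3})=o(\varepsilon w^{d-2})$ to $\|h\|^2$ and to $\mathcal Q$.

In the layer $|n|\le C_0\varepsilon$ we have $\theta^1=U$ and $\theta^2=-\varepsilon F_s$. Consequently,
$$\theta^1_t+\theta^j\partial_j\theta^1=U_t+UU_s-F_sU_\zeta,\qquad \theta^2_t+\theta^j\partial_j\theta^2=O(\varepsilon),$$
$$\nu\Delta z=|\nabla m|^2U_{\vartheta\vartheta}\Phi_s+O(\sqrt\nu/\varepsilon+\varepsilon),\qquad\nabla p=\pi_\zeta\nabla n+O(\varepsilon/w).$$
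Thus $z=U\Phi_s+o(1)$ and $h=R+\pi_\zeta\nabla n+o(1)$, uniformly in the layer. Finally, $dx=\varepsilon w^{d-2}\,ds\,d\zeta\,d\mu$ and $\vartheta=w\mu/\sqrt\nu$. Since $w/\sqrt\nu\to\infty$, the integrals converge to their averages over $\vartheta$. ∎

### 4.3. The jet.

**Lemma 4.3.** *For a path with $I<0$, the frame and the profiles can be chosen so that $\mathcal E(F,\pi)<0$.*

*Proof. Step 1: the frame.* Differentiating $x(t)=\Phi(t,\sigma(t),0,0)$ twice gives
$$\kappa:=\sigma''\Phi_s+2\sigma'\Phi_{st}+\sigma'^2\Phi_{ss}=b'+b\cdot\nabla Y,\qquad \kappa\cdot\tau=a'+\alpha a .$$
Let $\kappa_{\tan}$ be the orthogonal projection of $\kappa$ onto the tangent space of the material sheet $\{n=0\}$ at $x(t)$. For $d=2$ we have $|\kappa_{\tan}|=|\kappa\cdot\tau|$.

For $d=3$, rotate $(E_2,E_3)$ about $\Gamma'$. The tangent plane then runs through all planes containing $\tau$. For one of these planes, $\kappa$ lies in the span of $\tau$ and the normal, so that $|\kappa_{\tan}|=|\kappa\cdot\tau|$. Choose the rotation angle measurably in $s$ and approximate it almost everywhere by smooth functions. By dominated convergence, there is a smooth frame for which (4.2) remains negative when $(a'+\alpha a)^2$ is replaced by $|\kappa_{\tan}|^2$. Call this negative number $I'$.

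*Step 2: the profile on $[0,t_1]$.* Let $\Theta(s,\mu)\ge0$ be smooth, with integral one and support in $|s|\le\ell<\ell_0$, $|\mu|\le1$. For $\eta>0$ let $G$ be smooth, with $G=0$ on $(-\infty,0]$, $G'=1$ on $[\eta,\infty)$, and $0\le G''\le2/\eta$. With $\Theta$ evaluated at $(s-\sigma(t),\mu)$, put
$$F=\sigma'(t)\big[G(\zeta)-G(\zeta-\Theta)\big].$$
Then $U=\sigma'j$, where $j=G'(\zeta)-G'(\zeta-\Theta)$. Direct calculation gives
$$U_t+UU_s-F_sU_\zeta=\sigma''j+\sigma'^2e_\eta,$$
$$e_\eta=\Theta_s\big[(G'(\zeta)-1)G''(\zeta-\Theta)-G'(\zeta-\Theta)G''(\zeta)\big].$$
Both products in the bracket vanish where $\Theta\ge\eta$. A nonnegative function with bounded second derivatives satisfies $\Theta_s^2\le C\Theta$. Therefore
$$\int e_\eta^2\le\frac C\eta\int_{\{0<\Theta<\eta\}}\Theta_s^2\,ds\,d\mu\le C\,|\{0<\Theta<\eta\}|\to0\qquad(\eta\to0).$$
Also, $j$ and $j^2$ converge in $L^2$ to the indicator function of $\{0<\zeta<\Theta\}$.

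We choose
$$\pi=-\int_{-\infty}^\zeta\frac{R\cdot\nabla n}{|\nabla n|^2}\,d\zeta' .$$
Then $R+\pi_\zeta\nabla n$ is the tangential part of $R$. Let first $\eta\to0$ and then $\ell\to0$. The contribution of $[0,t_1]$ to $\mathcal E$, including the terminal term if $d=2$, tends to $I'$. Fix $\ell$ and $\eta$ so that this contribution is negative. For $d=2$ the proof is complete.

*Step 3: removing the jet for $d=3$.* We continue $F$ to zero before time $T$, with arbitrarily small additional contribution. Put $\pi=0$ for $t>t_1$, $F_1=F(t_1)$ and $U_1=\partial_\zeta F_1$. Fix $t_*>0$ with $t_1+2t_*<T$. The parameters are $M>0$, $L\in\mathbb N$ and $t_2\in(t_1,t_1+t_*)$.

On $[t_1,t_2]$ we stir. Let $q(t)$ increase smoothly from $0$ to $1$, with $q'=0$ at both ends. Let $c(s,\mu)$ be smooth and compactly supported in $|s-\sigma(t_1)|<\ell_0$, with $c_s=1$ on the support of $F_1$. Put
$$F=F_1\big(s,\zeta-Mq(t)\sin L\vartheta,\mu\big)-Mq'(t)\,c(s,\mu)\sin L\vartheta .$$
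The terms containing $q'$ cancel in $U_t-F_sU_\zeta$. Thus $U$, $R$ and the volume of their supports are bounded independently of $t_2$. This interval contributes at most $C(M,L)(t_2-t_1)$.

On $[t_2,t_2+t_*]$ we let viscosity act. Put
$$F_2=F_1(s,\zeta-M\sin\vartheta,\mu),\qquad \Lambda(t,s)=L^2\int_{t_2}^t|\nabla m|^2(t',s,0,0)\,dt',$$
$$F=\omega(t-t_2)\,\big(e^{\Lambda\partial_\vartheta^2}F_2\big)(s,\zeta,\mu,L\vartheta).$$
Here $\omega$ is a fixed smooth function with $\omega(0)=1$ and $\omega(t_*)=0$. Afterwards, set $F=0$.

In $U_t-|\nabla m|^2U_{\vartheta\vartheta}$ only the term with $\omega'$ remains. Differentiation in $s$ produces the additional operator
$$\frac{\Lambda_s}\Lambda\;\Lambda\partial_\vartheta^2e^{\Lambda\partial_\vartheta^2}.$$
The quotient $\Lambda_s/\Lambda$ is bounded independently of $L$ and $t_2$. The second factor is uniformly bounded on periodic $L^\infty$-functions and tends to zero as $\Lambda\to\infty$. Moreover, $\Lambda\ge cL^2(t-t_2)$.

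Let $\bar F$ be the mean of $F_2$ over $\vartheta$, and $\bar U=\bar F_\zeta$. By dominated convergence, the contribution of this interval approaches that of $\omega\bar F$ as $L\to\infty$, uniformly in $t_2$. Since $\bar U$ and $\bar F_s$ are bounded independently of $M$, the latter contribution is at most $C\|\bar U\|_{H^1}^2$, with $C$ independent of $M$.

The function $\bar U$ is obtained from $U_1$ by the Fourier multiplier $\frac1{2\pi}\int_0^{2\pi}e^{-iM\varkappa\sin\vartheta}d\vartheta$, where $\varkappa$ is dual to $\zeta$. This multiplier is bounded by one, and it tends to zero as $M\to\infty$ for every $\varkappa\neq0$. Hence $\|\bar U\|_{H^1}\to0$. It suffices to choose $M$ large, then $L$ large, and then $t_2-t_1$ small. ∎

**Corollary 4.4.** *Suppose that a compact set has a conjugate time for $(Y,S)$. Then there are $C>1$ and a neighborhood $\mathcal N$ of $(Y,S)$ with the following property. For every background in $\mathcal N$ and $0<C\sqrt\nu\le\varepsilon\le1/C$, equation (4.1) has a solution with*
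$$\|h\|^2\le C\varepsilon^{d-1},\qquad\mathcal Q(z,h)\le-\varepsilon^{d-1}/C .$$
*These solutions are supported in a fixed compact set. For fixed $\nu$ and $\varepsilon$, the forces $h$ are bounded in $L^\infty$, uniformly over $\mathcal N$.*

*Proof.* Take the profiles given by Lemmas 4.1 and 4.3. Apply Lemma 4.2 with $w=C_1\varepsilon$, choosing first $C_1$ and then $C$ large. The last two statements follow from the formulas for $z$ and $p$, which involve finitely many derivatives of $\Phi$ on a compact set. ∎

### 4.4. Upper bounds for the radius.

**Theorem 4.5.** *Assume (A).*

*(i) Suppose that $\Omega$ has a conjugate time. There is $C$ such that, for small $\nu$ and every $r$ with $C\nu^{(d-1)/4}\le r\le1/C$, some admissible pair satisfies*
$$\|u-\bar u_\nu\|\le r,\qquad J(v)\le J(\bar v_\nu)-r^2/C .$$
*In particular, $\rho_\nu\le C\nu^{(d-1)/4}$.*

*(ii) Suppose that $\{\xi\}$ has a conjugate time for some $\xi\in\Omega$. For small $\nu$ there is an admissible pair with $J(v)<J(\bar v_\nu)$ and*
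$$\|u-\bar u_\nu\|_{L^s(Q)}\le C\nu^{(1+d/s)/2}\qquad\text{for all }1\le s\le\infty .$$
*In particular, $\rho_\nu\le C\nu^{(d+2)/4}$.*

*Proof.* (i) The backgrounds $(\bar y_\nu,D\bar\lambda_\nu)$ converge to $(\bar y,D\bar\lambda)$. Apply Corollary 4.4 with $C\varepsilon^{d-1}=r^2$. The pair $(\bar y_\nu+z,\bar u_\nu+h)$ is admissible, and Lemma 2.1 gives the claim after enlarging $C$.

(ii) Let $x_\nu(t)$ and $x_0(t)$ be the trajectories of $\bar y_\nu$ and $\bar y$ that start at $\xi$. On $\mathbb R^d$ consider
$$Y(t,x)=(x\cdot\nabla)\bar y(t,x_0(t)),\qquad S(t,x)=D\bar\lambda(t,x_0(t)).$$
For this background the set $\{0\}$ has a conjugate time. Fix values $\varepsilon$ and $\hat\nu$ of the parameters allowed in Corollary 4.4, and put $\delta_\nu=(\nu/\hat\nu)^{1/2}$. The backgrounds
$$Y_\nu(t,x)=\frac{\bar y_\nu(t,x_\nu+\delta_\nu x)-\bar y_\nu(t,x_\nu)}{\delta_\nu},\qquad S_\nu(t,x)=D\bar\lambda_\nu(t,x_\nu+\delta_\nu x)$$
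converge to $(Y,S)$. Let $(\hat z,\hat h,\hat p)$ be the corresponding solution with viscosity $\hat\nu$, and set
$$(z,h,p)(t,x)=(\delta_\nu\hat z,\ \delta_\nu\hat h,\ \delta_\nu^2\hat p)\Big(t,\frac{x-x_\nu(t)}{\delta_\nu}\Big).$$
For small $\nu$ these functions are well defined on $\Omega$. They solve (4.1) with $Y=\bar y_\nu$ and viscosity $\nu$. We have $\mathcal Q_\nu(z,h)=\delta_\nu^{d+2}\mathcal Q(\hat z,\hat h)<0$ and $\|h\|_{L^s}\le C\delta_\nu^{1+d/s}$. ∎

The next result includes the borderline case of blow-up at $t=0$.

**Theorem 4.6.** *Under (A), the following statements are equivalent.*

*(i) $\Omega$ has no conjugate time.*

*(ii) $J(\bar v_\nu)-\inf J\to0$ as $\nu\to0$, where the infimum is taken over all admissible pairs.*

*(iii) For some $r>0$, the same holds with the infimum restricted to $\|u-\bar u_\nu\|\le r$.*

*They are satisfied whenever $\limsup_{\nu\to0}\nu^{-(d-1)/4}\rho_\nu=\infty$.*

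*Proof.* Clearly (ii) implies (iii). Theorem 4.5(i) shows that (iii) implies (i), and it also gives the last assertion.

Assume (i), and let $\gamma<\gamma_1<\gamma_2<\gamma'$. We claim that (R) holds with $\gamma'$ in place of $\gamma$. Let $\varphi$ be a supersolution on $[t_0,T]$. Since $-\varphi'\ge\varphi^2/\gamma-1$, comparison gives
$$\varphi(t_3)\le\sqrt\gamma\coth\big((t_3-t_0)/\sqrt\gamma\big)\qquad(t_3>t_0).$$
Choose $t_3$ small and then $t_0$ much smaller, so that $\varphi(t_3)<\gamma_1/t_3$. On $[0,t_3]$ put
$$\tilde\varphi(t)=\frac{\gamma_2}{t+t_3(\gamma_2/\gamma_1-1)} .$$
Then $-\tilde\varphi'=\tilde\varphi^2/\gamma_2$ and $\tilde\varphi\ge\tilde\varphi(t_3)=\gamma_1/t_3$. For small $t_3$ we thus have $-\tilde\varphi'\ge\tilde\varphi^2/\gamma'+C(1+\tilde\varphi)+1$, where $C$ bounds the strain terms in (2.6). Join $\tilde\varphi$ to $\varphi$ by a steep decreasing linear piece just after $t_3$. The result is a supersolution for $\gamma'$ on $[0,T]$, which proves the claim.

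The proof of Theorem 3.4, applied with $\gamma'$, now gives
$$J(v)-J(\bar v_\nu)\ge-\tfrac12(\gamma'-\gamma)\|u-\bar u_\nu\|^2$$
for small $\nu$ and all admissible pairs. By (A) and (2.2), the values $J(\bar v_\nu)$ are bounded. Hence $\|u-\bar u_\nu\|\le C$ whenever $J(v)\le J(\bar v_\nu)$. Since $\gamma'>\gamma$ was arbitrary, (ii) follows. ∎

**Remark 4.7.** The forces in Theorem 4.5(ii) tend to zero uniformly. The law $\rho_\nu\asymp\nu^{(d+2)/4}$ therefore persists under box constraints from whose bounds $\bar u_\nu$ keeps a fixed distance. Passing to $L^\infty$-neighborhoods does not give a uniform radius either. The proof of Theorem 4.5(ii) uses (A) only near one trajectory, so this upper bound also applies to an interior trajectory in a domain with no-slip walls. The proof of Theorem 4.5(i), on the other hand, may require large pointwise values of the control.

## 5. A family of shear flows.

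Let $g$ be a real trigonometric polynomial with mean zero, and let $V>0$. Put
$$\bar\lambda=g(x_2-Vt^2/2)\,e_1,\qquad\bar y=-\frac1\gamma\int_0^t\bar\lambda\,dt',$$
$$y_0=0,\qquad y_Q=\bar y+\bar\lambda_t,\qquad y_T=\bar y(T)-\bar\lambda(T).$$
These data do not depend on $\nu$.

Consider the finite-dimensional space of fields $a(x_2)e_1$ whose frequencies occur in $g$. For $y,\lambda$ in this space, $B(y)=B'(y)^*\lambda=0$. On it, (2.1), (2.2) is the optimality system of a strictly convex linear-quadratic problem. The solution is unique, depends smoothly on $\nu\in[0,1]$, and has state $\bar y$ and adjoint state $\bar\lambda$ at $\nu=0$. Hence (A) holds.

We will need a traveling vortex.

**Lemma 5.1.** *For a suitable sign in $e=(\pm e_1+e_2)/\sqrt2$, there is a solenoidal field $W\in H^2(\mathbb R^d)$ with compactly supported vorticity such that*
$$(W-e)\cdot\nabla W+\nabla p_W=0,\qquad\int W_1W_2\,dx>0 .$$
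*At infinity, $W$ and $p_W$ are $O(|x|^{-d})$, and $W$ is the curl of a potential of size $O(|x|^{1-d})$. These bounds may be differentiated.*

*Proof.* For $d=2$ take the Lamb-Chaplygin dipole [14, §165]. For $d=3$ take one of the steady rings without swirl constructed in [11, Theorem 1 and equation (3)]. Its vorticity is a positive multiple of $r(\psi)_+^{p}e_\theta$ with $p>1$, where $\psi$ is the stream function, and it has compact support.

Normalize these flows to travel with velocity $e$, and let $W$ be the velocity in the frame at rest at infinity. Let $r$ be the distance to the axis. In both cases the flow is symmetric about the axis, the vorticity is Lipschitz with integral zero, and $\omega_\theta=\partial_eW_r-\partial_rW_e$ has one sign. The Biot-Savart law gives the regularity and decay of $W$ and its potential.

Put $\mathcal W_{ij}=\partial_jW_i-\partial_iW_j$. The Euler equation reads
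$$\mathcal W(W-e)=-\nabla\big(p_W+\tfrac12|W|^2-e\cdot W\big).$$
The function in parentheses is constant near infinity, and we normalize it to vanish there. This gives the decay of $p_W$. Test the equation with $\Sigma x$, where $\Sigma=e\otimes e-(\mathrm{Id}-e\otimes e)/(d-1)$. We obtain
$$\int W\cdot\Sigma W=-\int\mathcal We\cdot\Sigma x=\frac1{d-1}\int r\omega_\theta\ne0 .$$
By symmetry, $\int W\otimes W$ is the sum of a multiple of the identity and a multiple of $e\otimes e$. The last formula shows that the second multiple is nonzero. One of the two signs therefore gives $\int W_1W_2>0$. ∎

Let $g_1$ denote the mean value of $|g'|$.

**Theorem 5.2.** *There are constants $C_1,C_2$, depending only on $\gamma,T,d$, with the following property. If $V$ is sufficiently large, depending on $g$, then (SSC) holds for the family above. Moreover, for small $\nu$:*

*(i) if $\max|g'|<1$, then $\rho_\nu=\infty$;*

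*(ii) if $g_1>C_1$, then $c\nu^{(d+2)/4}\le\rho_\nu\le C\nu^{(d+2)/4}$;*

*(iii) if $g_1<1$ and $g'(0)<-C_2$, then $c\nu^{d/4}\le\rho_\nu\le C\nu^{d/4}$.*

Case (iii) occurs for $g'=(1-K_N)/4$, where $K_N$ is the Fejér kernel with mean one and $N$ is large.

*Proof.* For integers $j\neq0$ we have $\int_0^te^{ijVt'^2/2}dt'=O(V^{-1/2})$, uniformly in $t$. Hence $\omega=\partial_2\bar y_1$ tends to zero in $C([0,T];C^1)$ as $V\to\infty$. Approximating $|g'|$ by trigonometric polynomials, we also see that
$$q(t,\xi)=\int_t^T\big(|g'(\xi_2-Vt'^2/2)|-g_1\big)\,dt'\to0$$
uniformly. For large $V$ and small $\nu$ we may assume $|\nabla\bar y_\nu|\le1$. The constant in (2.5) is then independent of $V$ and $g$.

*Verification of (SSC).* Let $z$ solve the linearized equation. Since $z\cdot D\bar\lambda z=-\gamma\omega_tz_1z_2$ and $\omega(0)=0$,
$$\int_Qz\cdot D\bar\lambda z=-\gamma\int_\Omega(\omega z_1z_2)(T)+\gamma\int_Q\omega\,\partial_t(z_1z_2).$$
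Insert the equation for $z$. The transport term integrates to zero, because $\omega$ and $\bar y_\nu$ depend only on $(t,x_2)$ and $\bar y_\nu$ is parallel to $e_1$. The pressure gradient is bounded in $L^2(Q)$ by $C\|z\|$. In the viscous term we integrate by parts once. By (2.5), the right-hand side is at most $C\sup_t|\omega|_{C^1}\|h\|^2$ in absolute value. Since $D\bar\lambda_\nu\to D\bar\lambda$, condition (SSC) holds with $\delta=\gamma/4$ for large $V$.

*The Riccati conditions.* The flow of $\bar y$ preserves $x_2$, so
$$f(t,\xi,\varphi)=\varphi^2/\gamma-1+|g'(\xi_2-Vt^2/2)+\varphi\,\omega(t,\xi_2)| .$$
In case (i), a small positive constant is a supersolution for $\Omega$, and Theorem 3.4 applies.

In case (ii), let $\varphi$ be a supersolution for a single point on $[T/2,T]$. For large $V$, the function $\psi=\varphi-q$ satisfies $-\psi'\ge\psi^2/(2\gamma)+g_1-2$. This is impossible on an interval of length $T/2$ if $g_1>C_1:=2+8\pi^2\gamma/T^2$. Theorems 3.1 and 4.5(ii) apply.

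In case (iii), take a small constant $\varphi_0>0$. For large $V$, the function $\varphi_0+q(\cdot,\xi)$ is a supersolution for $\{\xi\}$ on $[0,T]$. Theorem 3.5 gives the lower bound.

*The upper bound in (iii).* Let $\delta_\nu=\sqrt\nu$. Obtain $W_\nu$ from $W(\cdot/\delta_\nu)$ by cutting off its potential smoothly in the annulus $1\le|x|\le2$. Cut off $p_W(\cdot/\delta_\nu)$ in the same annulus. These modifications cause errors $O(\delta_\nu^d)$ in every fixed derivative. Put $a(t)=\sqrt2\,Vt$ and
$$z=a(t)W_\nu(x-x_\nu(t)),\qquad x_\nu'=\bar y_\nu(t,x_\nu)+a(t)e,\qquad x_\nu(0)=0 .$$
The second coordinate of $x_\nu$ is $Vt^2/2$, so the vortex stays where $g'$ takes the value $g'(0)$. By Lemma 5.1, $z$ solves (2.4) with
$$h=a'W_\nu+a\big(\bar y_\nu-\bar y_\nu(t,x_\nu)\big)\cdot\nabla W_\nu+aW_\nu\cdot\nabla\bar y_\nu-a\nu\Delta W_\nu+O(\delta_\nu^d).$$
The fields $W$, $|x|\nabla W$ and $\Delta W$ belong to $L^2(\mathbb R^d)$, and $|\nabla\bar y_\nu|\le1$. Consequently,
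$$|z(T)|_2^2+\|z\|^2+\|h\|^2\le CV^2\delta_\nu^d+o(\delta_\nu^d),$$
with $C$ depending only on $T$ and $d$. On the other hand,
$$\int_Qz\cdot D\bar\lambda_\nu z=\frac23V^2T^3g'(0)\,\delta_\nu^d\int W_1W_2\,dx+o(\delta_\nu^d).$$
If $g'(0)<-C_2$ with $C_2$ large, then $\mathcal Q_\nu(z,h)<0$ for small $\nu$. Since $\|h\|=O(\nu^{d/4})$, the upper bound follows from Lemma 2.1. ∎
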